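# NEAREST NEIGHBOR CLASSIFICATION IN CONTEXT FOR ARBITRARY ERGODIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern in a sequence may be classified by a vote of the $k$ earlier positions whose contexts match its own for the longest stretch. We determine the limiting error frequency of this rule for every stationary ergodic process over a finite alphabet, when past classes are part of the context and equal matches are ranked at random. Almost surely it is the Cover–Hart expression, evaluated at the posterior given the infinite past. No mixing, Markov or continuity assumption is made. For positive entropy the ranking of equal matches is immaterial. The formula also holds for unlabeled contexts in conditionally independent models with any ergodic source of classes and linearly independent class distributions. For entropy zero, preferring the earliest or the latest match can fail although the Bayes risk is zero.

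## 1. Introduction and model

In the recognition of text, patterns $X_1,X_2,\dots$ arrive in order, and each has a class $Y_t$ which is to be inferred. Holst and Irle (2001) showed that the $k$-nearest neighbor ($k$-NN) rule keeps its i.i.d. asymptotic risk when the classes come from an ergodic source and the patterns are conditionally independent. They treated Lebesgue densities, and discrete distributions with random tie-breaking.

Their rule looks at one pattern at a time, so it tolerates dependence without profiting from it. To profit from it, one has to compare contexts. The training items are then overlapping windows, and conditional independence is lost. Moreover, the rule works at the length where contexts cease to recur, which is beyond the reach of the ergodic theorem. We show that the risk formula nevertheless survives.

Throughout, $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic with values in $A\times M$, where $A$ and $M$ are finite and $|A|\ge2$. We write $X_i^j=(X_i,\dots,X_j)$. Logarithms are natural, $h(\cdot)$ is the entropy rate, and $h=h(X)$.

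**1.1. Nearest neighbor classification in context.** For distinct $s,t\ge1$ let
$$\ell(s,t)=\max\{l\le\min(s,t):X_{s-l+1}^s=X_{t-l+1}^t\}.$$
At time $t>k$ we know $X_1^t$ and $Y_1^{t-1}$. We rank $s=1,\dots,t-1$ by increasing distance $2^{-\ell(s,t)}$, and equal distances by increasing $U_{s,t}$. The array $U$ is independent of the process and has distinct entries for each $t$. Following Holst and Irle, we call it the *allocation*. Three choices are of particular interest:

- *fair* allocation, where all $U_{s,t}$ are i.i.d. uniform;
- *earliest* allocation, $U_{s,t}=s$;
- *latest* allocation, $U_{s,t}=-s$.

The first $k$ indices $s_1(t),\dots,s_k(t)$ are the *neighbors* of $t$, and we put $s_0(t)=t$. The decision $\delta_{k,t}$ is the most frequent class among the neighbors. Tied votes are settled by a fixed rule, possibly with fresh independent randomization. Let $c(y_0,\dots,y_k)$ be the probability that the vote on $y_1,\dots,y_k$ does not return $y_0$.

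**1.2. The asymptotic risk.** As is usual for ergodic time series, we measure the risk along the observed sequence:
$$R_n=\frac1n\sum_{t=k+1}^n1\{\delta_{k,t}\ne Y_t\}.$$
Put $p_y(t)=P(Y_t=y\mid X_{-\infty}^t)$ and $p_y=p_y(0)$. The Bayes risk with unlimited context is $R^*=1-E\max_yp_y$.

**Definition 1.1.** The rule has the *Cover–Hart property* if almost surely, for all $y_0,\dots,y_k\in M$,
$$\frac1n\sum_{t=k+1}^n\prod_{j=0}^k1\{Y_{s_j(t)}=y_j\}\longrightarrow E\prod_{j=0}^kp_{y_j}.\tag{1}$$

By the strong law for the randomization of the votes, (1) implies
$$R_n\longrightarrow R^{(k)}=\sum_{y_0,\dots,y_k}c(y_0,\dots,y_k)\,E\prod_{j=0}^kp_{y_j}\qquad\text{almost surely.}\tag{2}$$
With $P(Y=y\mid X)$ in place of $p_y$, this is the asymptotic risk for i.i.d. data in $\mathbb R^d$ [Cover and Hart (1967), Stone (1977), Devroye (1981)]. In particular,
$$R^{(1)}=1-E\sum_yp_y^2\le2R^*.$$

**1.3. Dependent models.** We say that the *classes are revealed* if $Y_t=f(X_{t+1})$ for some $f$. This covers prediction of the next letter. It also covers on-line classification of any stationary ergodic finite-valued pair $(X'_t,Y_t)$, on taking $X_t=(X'_t,Y_{t-1})$.

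A weaker condition is that remote classes are eventually irrelevant:
$$P(Y_0=y\mid X_{-\infty}^0,Y_{-\infty}^{-g})\to p_y\quad\text{in probability as }g\to\infty,\quad y\in M.\tag{F}$$

In the general conditionally independent model (GCIM) of Holst and Irle, the $X_t$ are independent given the classes, with distributions $Q_{Y_t}$. Our results are the following.

1. If the classes are revealed and allocation is fair, (1) and (2) hold for **every** stationary ergodic process (Theorem 3.1).
2. If $h>0$ and (F) holds, they hold for every allocation (Theorem 2.1). The same conclusion holds in every stationary ergodic GCIM with linearly independent $Q_y$ (Corollary 2.1).
3. If $h=0$, they can fail for earliest and for latest allocation, even with revealed classes (Theorem 3.2).

We now describe related work. For $k=1$, latest allocation and $Y_t=X_{t+1}$, the rule is the predictor of Ehrenfeucht and Mycielski (1992). Jacquet, Szpankowski and Apostol (2002), who also discuss earlier work on this predictor, analyze a modification for mixing sources. It shortens the match by a fixed factor and then takes a vote.

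Procedures that attain the Bayes risk for all ergodic processes are known, but they average over many matches. Morvai and Weiss (2005) cap the context length at $0.1\log_{|A|}n$ and require $\sqrt n$ occurrences. Györfi, Lugosi and Morvai (1999) aggregate predictors of fixed memory. Kosoy (2026) gives mistake bounds for plurality predictors on highly repetitive sequences.

In classification, Ryabko (2006) proves consistency results for conditionally independent data. Christensen, Irle and Willert (2015) treat contexts of fixed length in hidden Markov models. Kulkarni and Posner (1995) allow arbitrary patterns, but need conditionally independent classes and a continuous regression function. Dasgupta and So (2024) consider noiseless classes. To our knowledge, the limit for fixed $k$ and unbounded context has not been obtained for general ergodic processes.

## 2. Models with positive entropy

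The proof has two parts. First, no small set of indices supplies the neighbors of many others. Second, the class at an index cannot be correlated with the use made of that index as a neighbor, since otherwise the sequence could be compressed below its entropy.

We begin with counting facts that hold for any string $x_1^n$. Put $x_0=*\notin A$. Let $N(w)$ be the number of $s\in\{1,\dots,n\}$ at which an occurrence of the word $w$ in $x_0^n$ ends. The empty word has count $n$. For $1\le i\le t\le n$ set
$$\rho(i,t)=N(x_{i+1}^t)-N(x_i^t),\qquad \lambda_i=\max_{i\le t\le n}\frac{N(x_{i+1}^t)}{N(x_i^t)}\ge1.$$
Thus $\rho(i,t)$ counts the $s\le n$, $s\ne t$, with $\ell(s,t)=t-i$.

Call $(i,t)$ *fresh* if fewer than $k$ occurrences of $x_i^t$ end before $t$. If $s$ is a neighbor of $t$, then $(t-\ell(s,t),t)$ is fresh, because all longer matches are ranked before $s$.

**Lemma 2.1.** *The following hold for every string and every allocation.*

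(i) *For $l\ge1$, at most $(k+1)|A|^l$ indices $t$ have fewer than $k$ indices $s<t$ with $\ell(s,t)\ge l$.*

(ii) *At most $|A|n/\lambda$ indices $i$ have $\lambda_i>\lambda$. If $|I|\le\eta n$ with $0<\eta\le1$, then*
$$\sum_{i\in I}\log\lambda_i\le\eta n\log(e|A|/\eta).$$

(iii) *For $S\ge1$ there is a set $E_S$ with $|E_S|\le2kn/S$ such that $\rho(i,t)\le S\lambda_i$ whenever $(i,t)$ is fresh and $t\notin E_S$.*

(iv) *For any $s$ and $B\ge0$, at most $B+k$ indices $t$ have $s$ as a neighbor and satisfy $\rho(t-\ell(s,t),t)\le B$.*

**Proof.** (i) Either $t<l$, or $t$ ends one of the first $k$ occurrences of a word of length $l$.

(ii) Fix $a\in A$. Consider the words $w$ over $A$ with $N(w)>\lambda N(aw)$ that have no proper prefix with this property. Their occurrences start at different places, so their counts sum to at most $n$. If $x_i=a$ and $\lambda_i>\lambda$, then one of the corresponding words $aw$ starts at $i$. Hence there are at most $n/\lambda$ such $i$. The second assertion follows by integrating $\min(\eta n,|A|ne^{-u})$ over $u\ge0$.

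(iii) Arrange the words with positive count in a tree, where the children of $w$ are the words $aw$, $a\in A\cup\{*\}$. The count of an internal node is the sum of the counts of its children. Call the edge from $w$ to $aw$ *balanced* if both $N(aw)$ and $N(w)-N(aw)$ are at least $S$.

There are no balanced edges below $w$ if $N(w)<S$. We claim that otherwise there are at most $2N(w)/S-2$. Suppose that $q$ children have count at least $S$ and that the others have total count $\nu$. The case $q=0$ is clear. For $q\ge2$, induction gives the bound $q+2N(w)/S-2q$. For $q=1$, it gives $1\{\nu\ge S\}+2(N(w)-\nu)/S-2$. This proves the claim.

Let $E_S$ consist of those $t$ for which the edge from $x_{i+1}^t$ to $x_i^t$ is balanced for some fresh $(i,t)$. By freshness, each edge accounts for at most $k$ indices. For a fresh pair with $t\notin E_S$, either $\rho(i,t)<S$, or $N(x_i^t)<S$ and then $\rho(i,t)\le\lambda_iN(x_i^t)\le S\lambda_i$.

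(iv) Among these indices choose $t_0$ with $\ell(s,t_0)$ minimal. Put $i=t_0-\ell(s,t_0)$ and $w=x_{i+1}^{t_0}$. The word $w$ ends at each of the indices $t$. At most $\rho(i,t_0)\le B$ of them do not end an occurrence of $x_iw$. The others have $\ell(s,t)=|w|$, so by freshness they are among the first $k$ occurrences of $x_iw$. □

The next lemma is a form of the almost sure converse to source coding [Barron (1985); see also Shields (1996)]. For a stationary ergodic finite-valued process $V$, put
$$\gamma_r=H(V_0\mid V_{-r}^{-1})-h(V),$$
so that $\gamma_r\downarrow0$. The *$r$th Markov approximation* of $V$ is the stationary chain of order $r$ with the same distribution of $r+1$ consecutive values.

**Lemma 2.2.** *For each $n$, split $\{1,\dots,n\}$ into $o(n)$ intervals. Let $\Pi_n$ be the law under which the intervals are independent and each follows the $r$th Markov approximation. If $\Phi_n\ge0$ and $\int\Phi_n\,d\Pi_n\le1$, then*
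$$\limsup_n n^{-1}\log\Phi_n(V_1^n)\le\gamma_r\quad\text{almost surely.}$$
*In particular, if $\Pi_n(F_n)\le e^{-\beta n}$ for large $n$, where $\beta>\gamma_r$, then almost surely $V_1^n\notin F_n$ for large $n$.*

**Proof.** Let $P_n$ be the law of $V_1^n$. The variable $(\Phi_n\Pi_n/P_n)(V_1^n)$ has mean at most one, so it is eventually below $n^2$. By the Shannon–McMillan–Breiman theorem, $n^{-1}\log P_n(V_1^n)\to-h(V)$. By the ergodic theorem, $n^{-1}\log\Pi_n(V_1^n)\to-h(V)-\gamma_r$, since each boundary between intervals contributes a bounded term. □

For i.i.d. data in $\mathbb R^d$, Stone's cone lemma limits how often a point is used as a neighbor. In on-line learning, Blanchard (2022) enforces such a limit by changing the rule. Here positive entropy supplies it. The proof uses a copying code in the manner of Ornstein and Weiss (1993).

**Lemma 2.3.** *Let $h>0$ and $\varepsilon>0$. There is a constant $B\ge1$ with the following property. Almost surely, for all large $n$, there is a set $G_n\subset\{k+1,\dots,n\}$ with $|G_n|\ge(1-\varepsilon)n$ such that no index is a neighbor of more than $B$ members of $G_n$.*

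**Proof.** Apply Lemma 2.1 to $X_1^n$, with $S\ge k$ and $\eta\le1/2$ to be chosen. Let $I=\{i:\lambda_i>|A|/\eta\}$, so that $|I|\le\eta n$. Let $E$ consist of $E_S$ and the indices in Lemma 2.1(i) for $l=1$. Put $i_j(t)=t-\ell(s_j(t),t)$ and
$$G_n=\{t\le n:\ t\notin E,\ i_j(t)\notin I\text{ for }1\le j\le k\}.$$
By parts (iii) and (iv) of that lemma, $B=S|A|/\eta+k$ has the required property. It remains to bound, for fixed $j$, the number of $t\notin E$ with $i_j(t)\in I$.

The $j$th longest match grows by at most one per step, so $i_j$ is nondecreasing. For each value $i\in I$ taken by $i_j$ outside $E$, let $u$ and $v$ be the first and last $t\notin E$ with $i_j(t)=i$. The intervals $[u,v]$ are disjoint. If $C$ is the union of the intervals $(u,v]$, the number in question is at most $|C|+\eta n$.

For one such interval put $d=v-s_j(v)$. Then $X_{i+1}^v=X_{i+1-d}^{v-d}$, and therefore $\ell(u-d,u)\ge u-i\ge1$. Since $(i,u)$ is fresh and $u\notin E_S$, at most $k+S\lambda_i\le2S\lambda_i$ indices $s<u$ have $\ell(s,u)\ge u-i$. Thus $u-d$ has some rank $b\le2S\lambda_i$ in the ranking at time $u$ under earliest allocation. Given $X_1^u$, the triple $(u,v,b)$ determines $d$, and hence determines $X_{u+1}^v$ by copying with lag $d$.

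Call a *scheme* any list of at most $\eta n$ triples $(u,v,b)$ of positive integers, with disjoint intervals $[u,v]\subset[1,n]$ in increasing order, such that
$$\sum\log b\le\theta n,\qquad\theta=\eta\log(2eS|A|/\eta).$$
By Lemma 2.1(ii), the list just constructed is a scheme.

The intervals of a scheme can be chosen in at most $e^{2nH(\eta)}$ ways, where $H(\eta)$ is the binary entropy. The ranks can then be chosen in at most $e^{2\theta n}(\sum_bb^{-2})^{\eta n}$ ways. So there are at most $e^{\sigma n}$ schemes, where $\sigma=2H(\eta)+2\theta+\eta$. For fixed $S$, we have $\sigma\to0$ as $\eta\to0$.

Take $V=X$ and a single interval in Lemma 2.2. For a scheme $D$ with copied set $C$, define
$$\Phi_D(x)=1\{x\text{ obeys the copying instructions of }D\}\prod_{t\in C}\Pi_n(x_t\mid x_1^{t-1})^{-1},$$
with value zero if $\Pi_n(x)=0$. Each letter in $C$ is prescribed by the preceding letters. Summing over $x_n,x_{n-1},\dots,x_1$ in turn therefore gives $\int\Phi_D\,d\Pi_n\le1$.

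Put $\iota_t=-\log P(X_t\mid X_{t-r}^{t-1})$. Lemma 2.2, applied to $e^{-\sigma n}\sum_D\Phi_D$, shows that our random set $C$ satisfies
$$\sum_{t\in C}\iota_t\le(\sigma+\gamma_r+o(1))n.$$

The sequence $\iota$ is nonnegative, stationary and ergodic, with mean at least $h$. Choose $K$ such that $P(\iota_1+\dots+\iota_K<Kh/2)<1/S$. At least $|C|-K\eta n$ windows of length $K$ lie in $C$. Eventually at most $n/S$ of them have sum below $Kh/2$. Since each index lies in at most $K$ windows,
$$\sum_{t\in C}\iota_t\ge\frac h2\Big(|C|-K\eta n-\frac nS\Big).$$
Combining the bounds, we obtain
$$1-\frac{|G_n|}n\le k\Big(\frac3S+(K+1)\eta+\frac{2(\sigma+\gamma_r)}h\Big)+o(1).$$
Choose $S$ and $r$ large, then $K$, and finally $\eta$ small. □

For the rest of this section put $L=\lceil\log^2n\rceil$. Split $\{1,\dots,n\}$ into consecutive *blocks* of length $L^2$, the last possibly shorter. An index $s$ is *inner* if $[s-L,s+L]$ lies in its block. All but $o(n)$ indices are inner.

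The next lemma says that other blocks, including future ones, do not help to predict classes.

**Lemma 2.4.** *Assume* (F)*, and fix $B>0$ and $y\in M$. For each $n$, each union of blocks $\Delta$ and each inner $s\in\Delta$, let $w_s^\Delta\in[0,B]$ be a given function of*

- *the patterns $X_u$, $1\le u\le n$, with $u\le s$ or $u\notin\Delta$;*
- *the classes $Y_u$ at inner indices $u$ that lie outside $\Delta$ or in a block before that of $s$.*

*Then, almost surely,*
$$\max_\Delta\Big|\sum_{s\in\Delta\text{ inner}}w_s^\Delta\big(1\{Y_s=y\}-p_y(s)\big)\Big|=o(n).$$

**Proof.** Fix $\varepsilon>0$. By (F), choose $g\ge1$ so that $V_t=(X_t,Y_{t-g})$ satisfies
$$E|P(Y_0=y\mid V_{-\infty}^0)-p_y|\le\varepsilon.$$
Start the $r$th Markov approximation of $V$ from $V_{s-r+1}^s$, and let $q(s)$ be the probability that its second coordinate equals $y$ after $g$ steps. The conditional law of $V_1^g$ given $V_{-\infty}^0$ has mean relative entropy $g\gamma_r$ with respect to its Markov counterpart. Pinsker's inequality gives
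$$E|q(0)-p_y|\le\varepsilon+\sqrt{g\gamma_r/2}.$$
Choose $r$ so that this is at most $2\varepsilon$ and $\gamma_r<\varepsilon^2/(2g^2B^2)$.

Define $\Pi_n$ as in Lemma 2.2, using our blocks, and let $n$ be so large that $L\ge\max(r,g)$. For inner $u$, the class $Y_u$ is a coordinate of $V_{u+g}$, and $u+g$ lies in the block of $u$. So all $w_s^\Delta$ are functions of $V_1^n$.

Fix $\Delta$ and put $\mathcal F_s=\sigma(V_u:1\le u\le n,\ u\le s\text{ or }u\notin\Delta)$. For inner $s\in\Delta$, the weight $w_s^\Delta$ is $\mathcal F_s$-measurable. The variable
$$\xi_s=w_s^\Delta(1\{Y_s=y\}-q(s))$$
is $\mathcal F_{s+g}$-measurable, and under $\Pi_n$ it has conditional mean zero given $\mathcal F_s$. The Azuma–Hoeffding inequality, applied to each residue class modulo $g$, yields
$$\Pi_n\Big(\Big|\sum_s\xi_s\Big|>\varepsilon n\Big)\le2g\exp\Big(-\frac{\varepsilon^2n}{2g^2B^2}\Big).$$

There are only $e^{o(n)}$ sets $\Delta$. By Lemma 2.2, under the true law, eventually $|\sum_s\xi_s|\le\varepsilon n$ for all $\Delta$ at once. By the ergodic theorem, replacing $q(s)$ by $p_y(s)$ changes each sum by at most $(2B\varepsilon+o(1))n$. Since $\varepsilon$ is arbitrary, the lemma follows. □

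**Theorem 2.1.** *Let $h>0$ and assume* (F)*. Then for every $k$ and every allocation, the $k$-NN rule has the Cover–Hart property. In particular, $R_n\to R^{(k)}$ almost surely.*

**Proof.** By conditioning, we may take the allocation to be deterministic. Fix $y_0,\dots,y_k$ and $0<\varepsilon\le1/2$, and take $B$ and $G_n$ from Lemma 2.3. Choose $a$ so that $\tilde p_y(t)=P(Y_t=y\mid X_{t-a+1}^t)$ satisfies $E|\tilde p_y(0)-p_y|\le\varepsilon/B$ for all $y$. Put $l=\lfloor\log n/(2\log|A|)\rfloor$, and let $n$ be so large that $a\le l\le L$.

*Step 1: neighbors lie in different blocks.* Call $s$ *regular* if it is inner and no earlier inner index $s'$ of its block has $\ell(s',s)\ge l$. The *candidates* of a regular $t$ are the regular $s<t$ with $\ell(s,t)\ge l$. List them by decreasing $\min(\ell(s,t),L)$, with ties settled by $U_{s,t}$. By regularity, $t$ and its candidates lie in pairwise different blocks.

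Let $\tau_j(t)$ be the least $d\ge1$ with $X_{t-j+1-d}^{t-d}=X_{t-j+1}^t$. The recurrence theorem of Ornstein and Weiss (1993) states that $j^{-1}\log\tau_j(0)\to h$ almost surely; see Shields (1996), Section II.5. Since $l\to\infty$, the ergodic theorem shows that all but $o(n)$ indices $t\le n$ satisfy $\tau_j(t)\ge e^{hj/2}$ for every $j\ge l$. For large $n$, these indices have $\tau_l(t)>L^2$ and $\tau_L(t)>n$. Hence all but $o(n)$ indices $t$ are regular and have $\ell(s,t)<L$ for all $s<t$.

Remove the exceptions from $G_n$. Remove also the indices with $\ell(s_k(t),t)<l$, of which there are at most $(k+1)\sqrt n$. Finally remove those with an irregular neighbor, of which there are at most $B\cdot o(n)$. The remaining set $G$ eventually has at least $(1-2\varepsilon)n$ elements. For $t\in G$, the neighbors are the first $k$ candidates, in the same order.

*Step 2: replacing one class at a time.* For $t\in G$ we have $\tilde p_y(s_j(t))=\tilde p_y(t)$. Therefore
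$$\prod_{j=0}^k1\{Y_{s_j(t)}=y_j\}-\prod_{j=0}^k\tilde p_{y_j}(t)=\sum_{j=0}^kF_j(t)\big(1\{Y_{s_j(t)}=y_j\}-\tilde p_{y_j}(s_j(t))\big),\tag{3}$$
where
$$F_j(t)=\prod_{i<j}\tilde p_{y_i}(t)\prod_{i>j}1\{Y_{s_i(t)}=y_i\}\in[0,1].$$
Fix $j$ and put
$$W_s=\sum_{t\in G:\,s_j(t)=s}F_j(t)\in[0,B],\qquad D_s=1\{Y_s=y_j\}-p_{y_j}(s).$$
By the choice of $a$, the $j$th term of (3), summed over $G$, differs from $\sum_sW_sD_s$ by at most $(\varepsilon+o(1))n$. We shall prove
$$\Big|\sum_sW_sD_s\Big|\le((2k+6)\varepsilon+o(1))n.\tag{4}$$
The averages of $\prod_j\tilde p_{y_j}(t)$ converge to a limit within $(k+1)\varepsilon$ of $E\prod_jp_{y_j}$. So (1) follows from (3) and (4) on letting $\varepsilon\to0$.

For $j=0$, use Lemma 2.4 with $\Delta=\{1,\dots,n\}$. Let $w_t^\Delta$ be the indicator that $t$ is regular, has at least $k$ candidates, and the first $k$ have classes $y_1,\dots,y_k$. This agrees with $W_t$ on $G$, which gives (4).

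*Step 3: hiding blocks.* Let $j\ge1$. Now $W_s$ depends on the future, and we approximate it by weights to which Lemma 2.4 applies.

Let $\Delta$ be a union of blocks. Say that $s\in\Delta$ *serves* a regular index $t\notin\Delta$ if $s$ is a candidate of $t$ and, after all other candidates in $\Delta$ are deleted, at least $k$ remain and $s$ is the $j$th. In this case let $F^\Delta(s,t)$ be the expression $F_j(t)$, computed with the first $k$ members of the shortened list in place of the neighbors. Otherwise let it be zero. Put
$$w_s^\Delta=\min\Big(B,\sum_tF^\Delta(s,t)\Big).$$
The regularity of an inner index, and its last $L$ letters, are determined by the patterns of its own block up to that index. Only classes at inner indices outside $\Delta$ enter $F^\Delta(s,t)$. Hence these weights satisfy the assumptions of Lemma 2.4.

Keep the data fixed, and put each block into $\Delta$ independently with probability $\varepsilon$. Write $\mathbb E$ for the average over this choice. The indices serving $t$ belong to the run of candidates in $\Delta$ that follows the $(j-1)$th candidate outside $\Delta$, or begins the list if $j=1$. The candidates lie in different blocks, so the mean number of indices serving $t$ is at most
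$$\frac{\varepsilon}{1-\varepsilon}\le\varepsilon+2\varepsilon^2\le2\varepsilon.$$

Let $t\in G$. With probability $\varepsilon(1-\varepsilon)^k\ge\varepsilon-k\varepsilon^2$, the index $s_j(t)$ lies in $\Delta$ while $t$ and its other neighbors do not. On this event $s_j(t)$ serves $t$, and $F^\Delta(s_j(t),t)=F_j(t)$. Consequently
$$\mathbb E\sum_{s\in\Delta}\big|F^\Delta(s,t)-F_j(t)1\{s_j(t)=s\}\big|\le(\varepsilon+2\varepsilon^2)+\varepsilon-2(\varepsilon-k\varepsilon^2)=(2k+2)\varepsilon^2.$$
For each of the at most $2\varepsilon n$ indices $t\notin G$, we have $\mathbb E\sum_sF^\Delta(s,t)\le2\varepsilon$. Since $W_s\le B$, truncation at $B$ does not increase the distance to $W_s$. Thus
$$\mathbb E\sum_{s\in\Delta}|w_s^\Delta-W_s|\le(2k+6)\varepsilon^2n.$$
It follows that
$$\varepsilon\Big|\sum_sW_sD_s\Big|=\Big|\mathbb E\sum_{s\in\Delta}W_sD_s\Big|\le\max_\Delta\Big|\sum_{s\in\Delta}w_s^\Delta D_s\Big|+(2k+6)\varepsilon^2n.$$
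The maximum is $o(n)$ by Lemma 2.4. This proves (4). □

**Corollary 2.1.** *Consider a GCIM whose classes form any stationary ergodic process, and let the distributions $Q_y$ on $A$ be linearly independent. Then* (1) *and* (2) *hold for every $k$ and every allocation.*

**Proof.** Suppose first that $h=0$. Since $h\ge H(X_0\mid Y_0)$, the $Q_y$ of the classes that occur are point masses, and they are distinct. Then $Y_t$ is a function of $X_t$, and (1) follows from Lemma 2.1(i) and the ergodic theorem.

For $h>0$ it suffices to verify (F). The process $(X_t,Y_{t-g})$ has entropy $h(X,Y)$, so
$$h(X,Y)=H(X_0\mid X_{-\infty}^{-1},Y_{-\infty}^{-g})+H(Y_0\mid Y_{-\infty}^{-1},X_{-\infty}^{g-1}).$$
Pinsker's formula [see Glasner (2003)] states that $H(Y_0\mid Y_{-\infty}^{-1},X_{-\infty}^\infty)=h(X,Y)-h$. Hence the first term on the right tends to $h$ as $g\to\infty$. By Pinsker's inequality, the conditional law of $X_0$ given $(X_{-\infty}^{-1},Y_{-\infty}^{-g})$ tends in probability to its conditional law given $X_{-\infty}^{-1}$.

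For either conditioning $\sigma$-field $\mathcal G$,
$$P(X_0=x,Y_0=y\mid\mathcal G)=P(Y_0=y\mid\mathcal G)Q_y(\{x\}).$$
By linear independence, this joint law is a fixed linear function of its $X_0$-marginal. So the joint laws converge too, and Bayes' formula gives (F). □

**Example.** Neither (F) nor linear independence can simply be omitted. Let $\vartheta$ be irrational, with $|\vartheta-a/q|<e^{-q^3}$ for infinitely many reduced fractions $a/q$ with $q$ odd. Let $\omega$ be uniform on $\mathbb R/\mathbb Z$, and let $Y_t\in\{1,2,3,4\}$ be the quarter of the circle containing $\omega+t\vartheta$. Let $X_t$ consist of the parity of $Y_t$ and an independent fair coin toss. This is a GCIM with $h>0$. The symmetry $\omega\mapsto\omega+1/2$ shows that $R^{(k)}=1/2$.

Take $n=\lceil e^{q^2}\rceil$. With probability tending to one, $Y_1^n$ is unchanged when $\vartheta$ is replaced by $a/q$. The parities then have least period $q$, because a period contains $(q\pm1)/2$ odd classes, a number coprime to $q$. So a match of length $q$ forces equal classes. By Lemma 2.1(i), $R_n\to0$ in probability along these $n$.

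## 3. Models with entropy zero

For $h=0$, a letter can be predicted almost perfectly from finitely many letters on either side. The danger is that a few exceptional positions mislead the rule again and again. The following bound for individual strings excludes this under fair allocation. Its last step is the familiar randomized halving argument from on-line learning.

Let $\varphi,\psi:A^j\to A$. For a word $w$ of length at least $j$, we apply $\varphi$ to its last $j$ letters and $\psi$ to its first $j$ letters. With $x_0=*$ as before, put
$$E^+=\{t:j\le t<n,\ x_{t+1}\ne\varphi(x_1^t)\},\qquad E^-=\{i:0\le i\le n-j,\ x_i\ne\psi(x_{i+1}^n)\}.$$
Call an index $k<t<n$ *misled* if it has a neighbor $s$ with $x_{s+1}\ne x_{t+1}$.

**Lemma 3.1.** *Suppose that $|E^+|,|E^-|\le\varepsilon n$, where $0<\varepsilon\le1$. Under fair allocation, the expected number of misled indices is at most*
$$(k+1)|A|^j+k\varepsilon n\big(8+\log(|A|/\varepsilon^2)\big).$$

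**Proof.** Put $S=1/\varepsilon$. Discard $E^+$, $E_S$ and the indices in Lemma 2.1(i) for $l=j$. These number at most $(2k+1)\varepsilon n+(k+1)|A|^j$.

Let a remaining index $t$ be misled by $s$. Put $i=t-\ell(s,t)$ and $w=x_{i+1}^t$. Then $|w|\ge j$ and $x_{t+1}=\varphi(w)$.

*Case 1: $i\notin E^-$.* Call a word $z=awb$ *critical* if $|w|\ge j$, $a\ne\psi(w)$, $b\ne\varphi(w)$, and both $z$ and $w\varphi(w)$ occur in $x_0^n$. In the present case $x_i=\psi(w)$, so $x_{s-|w|}^{s+1}$ is critical. By freshness, $t$ ends one of the first $k$ occurrences of $\psi(w)w$. Each critical word therefore accounts for at most $k$ indices $t$.

Consider first the critical words that are not proper suffixes of other critical words. No two of them end at the same place, and each ends at some $s+1$ with $s\in E^+$. So there are at most $|E^+|$ of them.

Now let the critical word $awb$ be a proper suffix of the critical word $a'w'b$. Then $aw$ is a suffix of $w'$, and $\varphi(w')=\varphi(w)$. Hence $aw\varphi(w)$ occurs, as well as $awb$. Every occurrence of $aw$ starts in $E^-$. Thus $awb$ is a child of a branching node in the tree of prefixes of the words $x_u^n$, $u\in E^-$. This tree has at most $|E^-|$ leaves, so its branching nodes have at most $2|E^-|$ children in all.

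Case 1 therefore contributes at most $3k\varepsilon n$ indices.

*Case 2: $i\in E^-$.* Fix such an $i\ge1$. For $t>i$, let $\nu(t)$ be the number of $s<t$ with $\ell(s,t)=t-i$. The function $\nu$ is nonincreasing, and exactly $\nu(t)-\nu(t+1)$ of these $s$ have $x_{s+1}\ne x_{t+1}$.

Under fair allocation each of them is a neighbor with probability at most $k/\nu(t)$. This probability is zero unless $(i,t)$ is fresh, and in that case $\nu(t)\le\rho(i,t)\le S\lambda_i$, since $t\notin E_S$. So the expected contribution of $i$ is at most
$$k\sum_{t:\,1\le\nu(t)\le S\lambda_i}\frac{\nu(t)-\nu(t+1)}{\nu(t)}\le k\big(1+\log(S\lambda_i)\big).$$
By Lemma 2.1(ii), the sum over $i$ is at most $k\varepsilon n(2+\log(|A|/\varepsilon^2))$. Adding the contributions proves the lemma. □

**Theorem 3.1.** *Let $X$ be any stationary ergodic process over a finite alphabet, let the classes be revealed, and let allocation be fair. Then for every $k$ the $k$-NN rule has the Cover–Hart property, and*
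$$R_n\to R^{(k)}\qquad\text{almost surely.}$$
*If $h>0$, this holds for every allocation.*

**Proof.** Condition (F) holds because $Y_{-\infty}^{-1}$ is a function of $X_{-\infty}^0$. So Theorem 2.1 covers $h>0$.

Let $h=0$. Then $H(X_0\mid X_{-j}^{-1})=H(X_0\mid X_1^j)\to0$. Given $\varepsilon>0$, we can therefore choose $j,\varphi,\psi$ with both error probabilities below $\varepsilon$. By the ergodic theorem, Lemma 3.1 applies to $X_1^n$ for all large $n$. Since $\varepsilon$ is arbitrary, the conditional expectation of the number of misled indices, given the process, is almost surely $o(n)$.

Given the process, the events that different indices are misled are independent. By the strong law, their number is itself $o(n)$ almost surely. Thus all $k+1$ classes in (1) agree for all but $o(n)$ indices. Finally $p_y=1\{Y_0=y\}$, because $X_1$ is a function of $X_{-\infty}^0$. The ergodic theorem now gives (1). □

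**3.1. Earliest and latest allocation.** Holst and Irle found that, for discrete patterns, ranking by index changes the risk already in two-state hidden Markov models. With contexts and revealed classes, Theorem 3.1 confines this effect to entropy zero. There it does occur. For $k=1$, the next theorem shows that the Ehrenfeucht–Mycielski predictor can fail on a process whose past determines its future.

**Theorem 3.2.** *For every $k$ there is a binary stationary ergodic process with $h=0$ and the following property. For $Y_t=X_{t+1}$ we have $R^*=R^{(k)}=0$, but under both earliest and latest allocation*
$$\limsup_nR_n\ge\frac1{32k+16}\qquad\text{almost surely.}$$

**Proof.** For an integer $L\ge2$, let the *frame* $F(a,b)$ be the binary word of length $8L$ with ones exactly at $6L-a$, $6L$ and $6L+b$. Call position $6L$ its *center*. Concatenate the following frames:

1. the *decoys* $F(5L,b)$ for $b=L+1,\dots,2L$, each repeated $k$ times;
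2. the same decoys in reverse order;
3. the *tests* $F(a,2L)$ for $a=4L,\dots,5L-1$.

Precede this word by equally many letters forming repetitions of $0^{L-1}1$. Repeating the whole gives a sequence $Z$ of period $q=16(2k+1)L^2$, with a period starting at position 1. Consecutive ones in $Z$ are at distance at least $L$. The distance is at least $4L$ only if the second one is a center.

Put $q_0=1$. Let $Z^{(r)}$ be this sequence for $L_r=2^rq_{r-1}$, and let $q_r=16(2k+1)L_r^2$. Let $(\omega_r)$ be uniform on the odometer, that is, on the sequences with $0\le\omega_r<q_r$ and $\omega_{r+1}\equiv\omega_r\pmod{q_r}$. Define
$$X_t=\sum_{r\ge1}Z^{(r)}_{t+\omega_r}\pmod2.$$
The sum is almost surely finite because $\sum_r1/L_r<\infty$. As a factor of an odometer, $X$ is stationary and ergodic with entropy zero. Hence $R^*=R^{(k)}=0$.

The probability that some level $r'>r$ has a one in $[1,q_r]$ is at most $\sum_{r'>r}q_r/L_{r'}\le2^{-r}$. The events $\{\omega_r<q_r/2\}$ have probability $1/2$. They are independent, since $q_{r-1}$ divides $q_r/2$. So almost surely there are infinitely many $r$ such that $\omega_r<q_r/2$ and all higher levels vanish on $[1,q_r]$.

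Fix such an $r$, and write $L=L_r$ and $Z_t=Z^{(r)}_{t+\omega_r}$. On $[1,q_r]$ we have $X=Z+Z'\pmod2$, where $Z'$ has period $q_{r-1}$. This interval contains the list of frames exactly once, in its original order.

Let $t$ lie $b-1$ places after the center of a test $F(a,2L)$, where $L<b<2L$. Then $Z_{t+1}=0$, and the word $w=0^{a-1}10^{b-1}$ ends at $t$ in $Z$. In any occurrence of $w$, the one is a center. Earlier tests have too few zeros before their centers. So the earlier occurrences of $w$ are exactly those in the decoys $F(5L,b')$ with $b'\ge b$. In each of them the match has length exactly $|w|$, since $a<5L$. The first $k$ and the last $k$ of these occurrences have $b'=b$, so they are followed by a one.

We transfer this to $X$. For these occurrences the lag $t-s$ is a multiple of $8L$, and so it is a period of $Z'$. Conversely, suppose that $\ell(s,t)\ge|w|$ in $X$. The word $w$ begins with at least $4L-1$ zeros, and the ones of $Z$ are at least $L$ apart. Hence the match contains $L-1\ge q_{r-1}$ consecutive places at which both copies of $Z$ vanish. So again $t-s$ is a period of $Z'$, and the match is also a match in $Z$.

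Under either allocation, all $k$ neighbors of $t$ therefore have the wrong class. There are $L(L-1)$ such indices $t$. Hence $R_{q_r}\ge L_r(L_r-1)/q_r$ for infinitely many $r$, and this bound tends to $1/(32k+16)$. □
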